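# Existence of the invariant density for stochastic damping Hamiltonian systems: escape and trapping by friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the potential of a stochastic damping Hamiltonian system with constant noise decides the existence of an invariant density, when the damping is positive but not constant. In dimension $d\ge2$ it does not. Every smooth potential becomes transient for a suitable scalar damping $c(x)\ge1$, which can be taken bounded when the force is bounded. Conversely, a nearly constant scalar damping $c(x)$ can make a free particle exponentially ergodic. Both statements fail for $d=1$. For scalar dampings $c(x,y)$ lying between two positive constants, we find in every dimension the exact slope of the potential above which an invariant density always exists.

*MSC 2020:* 60H10, 60J60, 82C31.

*Keywords:* hypoelliptic diffusion, invariant density, transience, Lyapunov function, ratchet.

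## 1. Introduction

Consider a particle whose position and velocity $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ solve
$$
dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t,Y_t)Y_t+\nabla V(X_t)\big)dt. \tag{1.1}
$$
Here $\sigma>0$ is a constant, $W$ is a Brownian motion and $V$ is a smooth potential. The damping $c$ is a smooth matrix field, called *scalar* when it is a multiple of the identity.

Cattiaux, León and Prieur (2014) estimate the invariant density of (1.1) from observed positions. We study the question that comes first: is there a density to estimate? A constant scalar damping $c>0$ gives the Gibbs density at temperature $\sigma^2/2c$. It is therefore tempting to believe that a potential which confines at every temperature still confines when $c$ varies. Their standing hypothesis expresses this belief. It asks that $c$ be bounded, and uniformly positive for large $|x|$, and that the *slope*
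$$
v(V):=\liminf_{|x|\to\infty}\frac{x\cdot\nabla V(x)}{|x|} \tag{1.2}
$$
be positive. Can the damping, by itself, push the particle out of a well, or hold it where there is no well?

The results known to us are sufficient conditions for ergodicity. Wu (2001) covers such bounded dampings when $v(V)=+\infty$. Delattre, Gloter and Yoshida (2022) and Dexheimer and Strauch (2022) also assume an infinite slope. Bakry, Cattiaux and Guillin (2008) treat potentials of slower growth when the damping is constant. Duong, Nguyen and Tao (2026) allow a variable friction, but let the noise vary with it.

Our main result is Theorem 3.1. For $d\ge2$, and scalar dampings that depend on the position only, it has the following consequences.

- For every smooth $V$ there is a damping $c(x)\ge1$ such that $|X_t|\to\infty$ almost surely. It can be taken periodic if $\nabla V$ is bounded. For the harmonic oscillator it can be taken of order $|x|^2$, and no smaller order will do.
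- If $\nabla V$ has polynomial growth, some damping produces an invariant density, whether or not $V$ confines. For $V=0$, a damping arbitrarily close to a constant gives exponential ergodicity.

Theorem 3.4 shows that both statements fail for $d=1$. Theorem 3.6 gives the critical slope for bounded scalar dampings that may also depend on the velocity. In particular, the hypothesis of Cattiaux et al. (2014) has to be strengthened when the slope is finite (Remark 3.8).

The mechanism is a ratchet effect, which has a long history in physics. A periodic temperature can drive a current when combined with a periodic potential (Büttiker (1987); Blanter and Büttiker (1998)). There is no current if friction and noise vary together at a fixed temperature (Reimann (2002), Section 6.4.1). There is none either for a free overdamped particle in a temperature landscape (see Metzger, Ro and Tailleur (2024)). The closest precedent we know is Rein, Kolář, Kroy and Holubec (2023), who found that a static activity landscape transports *self-propelled* particles in dimension two but not in dimension one. The current obtained below is an inertial effect for a passive particle, similar to the thermal stress convection of gases (Kogan, Galkin and Fridlender (1976)).

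The proof has two ingredients. A Hilbert expansion gives an explicit third order current in a periodic medium, and we construct media whose current points in a prescribed direction (Section 4). We then glue these media together, at a scale adapted to the force (Section 5). Section 6 proves the other results, and Section 7 gives examples.

## 2. The model and its properties

### 2.1. Notation and hypotheses

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $H=\frac12|y|^2+V(x)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The generator and its action on $H$ are
$$
L=\frac{\sigma^2}2\Delta_y+y\cdot\nabla_x-(cy+\nabla V)\cdot\nabla_y,\qquad LH=\frac{d\sigma^2}2-y\cdot cy. \tag{2.1}
$$
We always assume that $c$ is bounded on $B\times\mathbb R^d$ for every ball $B$. The hypothesis of Cattiaux et al. (2014) is the following.

**Hypothesis $\mathcal H_1$.**

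(i) $V$ is bounded below, $V$ and $\nabla V$ have polynomial growth, and $v(V)>0$.

(ii) $c$ is bounded, and there is $c_->0$ such that $y\cdot c(x,y')y\ge c_-|y|^2$ for all $y,y'$ and all large $|x|$.

We call the system *exponentially ergodic* if it does not explode, has an invariant probability $\mu$, and
$$
|\mathbb E_z\varphi(Z_t)-\mu(\varphi)|\le C\,\Psi(z)\,e^{-\kappa t}\qquad\text{whenever }|\varphi|\le\Psi, \tag{2.2}
$$
for some continuous $\mu$-integrable function $\Psi\ge1$.

### 2.2. Criteria for the long time behaviour

The system satisfies Hörmander's condition (Cattiaux et al. (2014), Section 2.2). It is controllable, since the noise acts on all velocities. Hence, in the absence of explosion, it is irreducible and compact sets are small (see Mattingly, Stuart and Higham (2002)). An invariant probability, if there is one, is unique and has a smooth density.

**Proposition 2.3.** *Let $\Psi>0$ be of class $C^2$.*

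*(a) Suppose that $\Psi\to\infty$ at infinity. If $L\Psi\le-1$ outside a compact set, the system does not explode and has an invariant density. If $L\Psi\le-\kappa\Psi$ outside a compact set, it is exponentially ergodic.*

*(b) If the system does not explode and $L\Psi<0$ everywhere, then $\sup_t\Psi(Z_t)<\infty$ and $|Z_t|\to\infty$ almost surely, from every starting point.*

*Proof.* Part (a) is the Foster–Lyapunov criterion of Meyn and Tweedie (1993), Theorems 2.1, 4.2 and 6.1.

In (b), $\Psi(Z_t)+\int_0^t|L\Psi|(Z_s)ds$ is a positive local martingale. So $\Psi(Z_t)$ is almost surely bounded, and the expected time spent in any ball is finite. Let $T_1$ be the hitting time of a closed ball, and $T_{n+1}$ its first hitting time after $T_n+1$. Given $T_n<\infty$, the expected time spent in the doubled ball during $[T_n,T_n+1]$ is at least a positive constant. Hence $\sum_n\mathbb P(T_n<\infty)<\infty$, and the process eventually leaves the ball for good. ∎

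The next lemma shows that a bounded set of positions can be ignored. Its correction term, linear in $y$, is of the kind used by Wu (2001).

**Lemma 2.4.** *Let $F\in C^2$ satisfy $F\ge\kappa(|x|+|y|^2)-C$ and $|\nabla_yF|\le C(1+|y|)$. Suppose that, for some $\rho>0$,*
$$
LF\le-\kappa(1+|y|^2)+C(1+|y|^2)\mathbf 1_{|x|\le\rho}.
$$
*Then the system is exponentially ergodic.*

*Proof.* Since $\int^\infty dr/r=\infty$, there is a smooth compactly supported $\phi\ge0$ on $[0,\infty)$ with $\phi=C$ on $[0,\rho]$ and $-\kappa/2\le r\phi'(r)\le0$. Put $F_1=F-\phi(|x|)\,x\cdot y$. We have
$$
y\cdot\nabla_x\big(-\phi(|x|)\,x\cdot y\big)\le\big(\tfrac\kappa2-\phi(|x|)\big)|y|^2 .
$$
The other terms of $L(F_1-F)$ are $O(1+|y|)$ and vanish for large $|x|$. Thus $LF_1\le-\frac\kappa4(1+|y|^2)$ outside a compact subset of $\mathbb R^{2d}$. Finally,
$$
Le^{aF_1}=ae^{aF_1}\big(LF_1+\tfrac{a\sigma^2}2|\nabla_yF_1|^2\big),
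$$
so Proposition 2.3(a) applies to $e^{aF_1}$ for small $a>0$. ∎

## 3. Existence of the invariant density. Main results

In the first theorem, $\gamma$ is a prescribed level of damping, which we modify by an arbitrarily small proportion.

**Theorem 3.1.** *Let $d\ge2$ and $0<\varepsilon_0\le\frac12$. There is $\eta=\eta(d,\varepsilon_0)>0$ with the following property. Let $V$ and $\gamma$ be smooth functions on $\mathbb R^d$ such that $\inf\gamma>0$ and*
$$
|\nabla V|\le\eta\,\sigma\,\gamma^{1/2},\qquad \sigma|\nabla\gamma|\le\eta\,\gamma^{5/2}. \tag{3.2}
$$
*Then there are smooth scalar dampings $c^{\rm out}(x)$ and $c^{\rm in}(x)$, both between $(1-\varepsilon_0)\gamma$ and $(1+\varepsilon_0)\gamma$, for which (1.1) does not explode and the following holds.*

*(i) With $c^{\rm out}$, $|X_t|\to\infty$ almost surely from every starting point, so there is no invariant probability. If $\gamma$ is bounded, the first coordinate satisfies $\liminf_{t\to\infty}X^1_t/t>0$ almost surely. If $\gamma$ is constant, $c^{\rm out}$ is periodic.*

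*(ii) With $c^{\rm in}$, there is an invariant density if $\gamma$ has polynomial growth. The system is exponentially ergodic if $\gamma$ is bounded.*

**Remark 3.3.** For every smooth $V$, some $\gamma\ge2$ satisfies (3.2). Indeed, (3.2) asks that $\gamma^{-3/2}$ have a small gradient and lie below a given positive continuous function. So one can take $\gamma^{-3/2}=\int_{\langle x\rangle}^\infty k(s)ds$, with $k$ smooth, positive and small enough.

If $|\nabla V|\le C\langle x\rangle^s$ with $s\ge0$, one can take $\gamma=\gamma_0\langle x\rangle^{2s}$ with $\gamma_0$ large. If $V=0$, any positive constant will do.

Dimension one is different.

**Theorem 3.4.** *Let $d=1$ and let $c=c(x)$ be smooth and positive, possibly unbounded.*

*(i) If $\inf c>0$ and $v(V)>0$, the system is exponentially ergodic.*

*(ii) If $V=0$, there is no invariant probability.*

We now let the damping depend on the velocity. Fix $0<c_-<c_+$, and put $c_*(s)=c_-$ for $s\ge0$ and $c_*(s)=c_+$ for $s<0$. Define $v_*$ by
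$$
\int_{\mathbb R}s\,\pi_{v_*}(s)\,ds=0,\qquad \pi_v(s)=\exp\Big(-\frac{c_*(s)s^2+2vs}{\sigma^2}\Big). \tag{3.5}
$$
The map $v\mapsto\int s\,\pi_v$ is strictly decreasing, is positive at $0$, and tends to $-\infty$. So $v_*$ is well defined and positive.

**Theorem 3.6.** *Let $d\ge1$.*

*(i) If $c(x,y)$ is scalar, $c_-\le c\le c_+$ for large $|x|$, and $v(V)>v_*$, the system is exponentially ergodic.*

*(ii) If $V=v\langle x\rangle$ with $0<v\le v_*$, there is a smooth scalar damping $c(x,y)$ with values in $[c_-,c_+]$ for which no invariant probability exists.*

Theorem 3.1 uses a damping of order $|\nabla V|^2/\sigma^2$. For potentials growing like a power, the last result shows that this order is needed for escape. It also covers matrix dampings.

**Proposition 3.7.** *Let $d\ge1$, $k\ge1$ and $b,c_->0$. Suppose that, for large $|x|$ and all $y$,*
$$
y\cdot cy\ge c_-|y|^2,\qquad |cy|^2\le b\,|x|^{2k-2}\,y\cdot cy .
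$$
*If $\liminf_{|x|\to\infty}x\cdot\nabla V/|x|^k>\sigma\sqrt{db/2}$, the system is exponentially ergodic.*

**Remark 3.8.** Section 2.1 of Cattiaux et al. (2014) states that $\mathcal H_1$ implies (2.2). This is incorrect for finite slopes. Theorem 3.6(ii) gives a counterexample in every dimension. For $d\ge2$, Theorem 3.1(i) gives one with $V=v\langle x\rangle$, for any $v>0$, and a periodic scalar $c(x)$.

If $\|c\|\le c_+$, the implication becomes true once $v(V)>\sigma c_+\sqrt{d/(2c_-)}$. This is Proposition 3.7 with $k=1$ and $b=c_+^2/c_-$. The case $v(V)=+\infty$, which includes both models simulated in that paper, is unaffected.

We do not determine the exact critical slope for matrix dampings, nor for dampings $c(x)$ when $d\ge2$.

## 4. A current in a periodic medium

In this section $\sigma^2=2$, repeated indices are summed, and $\int$ is the mean over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For a smooth $\theta>0$ on $\mathbb T^d$ and $0<\delta\le1$, let
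$$
L^{\theta,\delta}=\Delta_y+y\cdot\nabla_x-\theta(\delta x)^{-1}\,y\cdot\nabla_y .
$$
This is the generator of a free particle with damping $1/\theta(\delta x)$.

Given $\omega\in\mathbb R^d$, let $\chi$ be the periodic function of mean zero for which $w=\theta(\omega+\nabla\chi)$ is divergence free. Set
$$
m(\theta,\omega)=-\frac1{3\int\theta^{-1}}\int\theta\,\partial_j\theta\,\partial_l\theta\,\partial_jw_l . \tag{4.1}
$$
When $d=1$, $w$ is constant and $m=0$.

**Proposition 4.2.** *There are functions $u_k(\xi,y)$, $0\le k\le4$, polynomial of degree at most $k$ in $y$ with smooth periodic coefficients, such that $U(x,y)=\sum_{k=0}^4\delta^{k-1}u_k(\delta x,y)$ satisfies*
$$
\big|L^{\theta,\delta}(\omega\cdot x+U)-\delta^3m(\theta,\omega)\big|\le C\delta^4(1+|y|^5).
$$
*The constant $C$ and the $C^1$ norms of the coefficients stay bounded when $|\omega|\le1$ and $\theta,1/\theta$ stay in a bounded subset of $C^\infty(\mathbb T^d)$.*

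*Proof.* In the variable $\xi=\delta x$ we have $L^{\theta,\delta}=D+\delta A$, where $A=y\cdot\nabla_\xi$ and $D=\Delta_y-\theta^{-1}y\cdot\nabla_y$. Take $u_0=\chi$ and $u_1=w\cdot y$. Then $Du_1=-y\cdot(\omega+\nabla\chi)$, so the terms of order $\delta^0$ cancel. It remains to solve
$$
Du_2=-Au_1,\qquad Du_3=-Au_2,\qquad Du_4=m-Au_3,
$$
for then $L^{\theta,\delta}(\omega\cdot x+U)=\delta^3m+\delta^4Au_4$.

Let $\chi_2(\xi)$ be a periodic function to be chosen, and put $T=\frac12\partial_k(\theta\partial_jw_i)y_iy_jy_k$. Since $\operatorname{div}w=0$, the first two equations are solved by
$$
u_2=\tfrac\theta2\,\partial_jw_i\,y_iy_j+\chi_2,\qquad u_3=\tfrac\theta3\,(T+\theta\Delta_yT)+\theta\,y\cdot\nabla\chi_2 .
$$
Moreover $\Delta_yT=2h\cdot y$, where $h_l=\frac12\partial_j\big(\theta(\partial_jw_l+\partial_lw_j)\big)$.

Let $E_\theta$ denote the mean over $y\sim\mathcal N(0,\theta(\xi)I)$. By expansion in Hermite polynomials, the third equation has a polynomial solution as soon as $E_\theta Au_3=m$. The Gaussian moments of orders two and four give
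$$
E_\theta Au_3=\tfrac{\theta^2}3\operatorname{div}(\theta h)+\theta\operatorname{div}\big(\tfrac23\theta^2h+\theta\nabla\chi_2\big). \tag{4.3}
$$
Thus $E_\theta Au_3=m$ is an elliptic equation for $\chi_2$. Dividing it by $\theta$, we see that it is solvable if and only if
$$
m\int\theta^{-1}=\frac13\int\theta\operatorname{div}(\theta h)=-\frac16\int\nabla(\theta^2)\cdot h=\frac16\int\theta\,\partial_{jl}(\theta^2)\,\partial_jw_l .
$$
Now $\theta\,\partial_{jl}(\theta^2)=\frac23\partial_{jl}(\theta^3)-2\theta\,\partial_j\theta\,\partial_l\theta$. The first term contributes nothing, because $\operatorname{div}w=0$. So the solvability condition is exactly (4.1). The uniform bounds follow from elliptic regularity for $\chi$ and $\chi_2$. ∎

From now until the end of Section 5, $d\ge2$. For $|\omega|\le1$ and $\alpha\in[0,1]$, define
$$
g_\omega(\xi)=2\sum_{j=2}^d\cos\xi_1\cos\xi_j+\frac{\omega_1}{d-1}\sin2\xi_1+\sum_{j=2}^d\omega_j\sin2\xi_j,
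$$
$$
\theta_{\alpha,\omega}(\xi)=1+\varepsilon\big(\alpha\,g_\omega(\xi)+(1-\alpha)\,g_\omega(5\xi)\big).
$$
The parameter $\omega$ steers the current. The parameter $\alpha$ will let us change scale without switching the current off.

**Lemma 4.4.** *If $\varepsilon>0$ is small enough, then $m(\theta_{\alpha,\omega},\omega)\ge\varepsilon^3/50$ for all $\alpha\in[0,1]$ and $\frac12\le|\omega|\le1$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto divergence free fields on $\mathbb T^d$. For $\theta=1+\varepsilon g$ we have $w=\omega+\varepsilon\Pi(g\omega)+O(\varepsilon^2)$ in $C^1$. Insert this in (4.1), integrate by parts, and use the orthogonality of $\Pi(g\omega)$ to gradients. This gives
$$
m(1+\varepsilon g,\omega)=\frac{\varepsilon^3}3\,\Gamma(g)\cdot\omega+O(\varepsilon^4),\qquad \Gamma_i(g)=\int\Delta g\,\nabla g\cdot\Pi(ge_i),
$$
uniformly over our family.

Consider first $g=p+q$, with $p=2\cos\xi_1\cos\xi_2$ and $q=s\sin2\xi_1$. Then $\Delta g=-2g-2q$, so $\Delta g\,\nabla g$ equals $-2q\nabla p$ up to a gradient. Terms quadratic in $q$ and linear in $p$ have mean zero in $\xi_2$. Therefore
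$$
\Gamma_i(g)=-2\int q\,\nabla p\cdot\Pi(pe_i).
$$
In the first two coordinates,
$$
\Pi(pe_1)=(\cos\xi_1\cos\xi_2,\ \sin\xi_1\sin\xi_2),\qquad \Pi(pe_2)=(\sin\xi_1\sin\xi_2,\ \cos\xi_1\cos\xi_2),
$$
while $\Pi(pe_i)=pe_i$ for $i\ge3$. Hence $\nabla p\cdot\Pi(pe_i)$ equals $-\sin2\xi_i$ for $i=1,2$ and vanishes for $i\ge3$. We obtain $\Gamma(g)=se_1$.

In general, $\Gamma(g)$ is a sum over triples of Fourier modes of $g$ whose frequencies add up to zero. The frequencies of $g_\omega$ are $\pm e_1\pm e_j$ and $\pm2e_i$. Three frequencies of the second kind never add up to zero. By parity, a contributing triple therefore has two frequencies $\pm e_1\pm e_j$ with the same $j$, and its third is $\pm2e_1$ or $\pm2e_j$. Adding up the corresponding copies of the previous computation gives $\Gamma(g_\omega)=\omega$.

No contributing triple mixes $g_\omega$ and $g_\omega(5\,\cdot)$. Indeed, the frequencies of the former are nonzero with entries at most $2$ in absolute value, and those of the latter lie in $5\mathbb Z^d\setminus\{0\}$. Consequently
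$$
m(\theta_{\alpha,\omega},\omega)=\frac{\varepsilon^3}3\big(\alpha^3+125(1-\alpha)^3\big)|\omega|^2+O(\varepsilon^4)\ge\frac{\varepsilon^3}{48}-C\varepsilon^4 .\qquad∎
$$

Fix $\varepsilon$ so small that Lemma 4.4 holds and $|1/\theta_{\alpha,\omega}-1|\le\varepsilon_0$ for all $\alpha\in[0,1]$ and $|\omega|\le1$.

We next turn the expansion into a pointwise inequality. We want the unbounded part of the test function to be $\omega\cdot x-K|y|^3$. The reason is that $x$ and $|y|^3$ scale in the same way when the level of damping changes, so one constant $K$ will serve at every scale.

**Lemma 4.5.** *There are $\delta,K,R,\kappa,C>0$, depending only on $d$ and $\varepsilon_0$, with the following property. For $\alpha\in[0,1]$, $\frac12\le|\omega|\le1$ and $\delta'\in[\delta/5,\delta]$, there is a $C^2$ function $B(x,y)$ that vanishes for $|y|\ge2R$ and satisfies $|B|+|\nabla_yB|\le C$ and*
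$$
L^{\theta_{\alpha,\omega},\delta'}\big(\omega\cdot x-K|y|^3+B\big)\ge\kappa(1+|y|^3).
$$

*Proof.* Write $L'$ for this generator, and let $U$ be given by Proposition 4.2. Since the damping is at least $\frac12$,
$$
-L'|y|^6\ge3|y|^6-6(d+4)|y|^4\ge2|y|^6-C_1
$$
for some $C_1=C_1(d)>0$. Put $\lambda=(\delta/5)^3\varepsilon^3/(50(C_1+2))$. Proposition 4.2 and Lemma 4.4 give
$$
L'(\omega\cdot x+U-\lambda|y|^6)\ge2\lambda(1+|y|^6)-C\delta^4(1+|y|^5)\ge\lambda(1+|y|^6) \tag{4.6}
$$
for $\delta$ small enough. Fix such a $\delta$. The constants below may depend on it, but not on $R$ until $R$ is fixed.

Let $\zeta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\psi$ be smooth, equal to $s^6$ on $[0,1]$ and to $s^3$ on $[2,\infty)$, with $\psi'>0$ on $(0,\infty)$. For $R\ge1$, set
$$
F_R=\omega\cdot x+\zeta(|y|/R)\,U-\lambda R^6\psi(|y|/R).
$$
For $|y|\le R$, (4.6) gives $L'F_R\ge\frac\lambda2(1+|y|^3)$.

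Now let $|y|\ge R$. Since $U$ has degree at most four,
$$
\big|L'\big(\omega\cdot x+\zeta(|y|/R)U\big)\big|\le|y|+CR^5\le CR^2|y|^3 .
$$
For $s\ge1$ we have $s\psi'(s)\ge2\kappa_0s^3$ with some $\kappa_0>0$, and $|\psi''(s)|+\psi'(s)/s\le Cs$. Hence
$$
-L'\big(R^6\psi(|y|/R)\big)\ge\kappa_0R^3|y|^3-CR^3|y|\ge(\kappa_0R^3-CR)|y|^3 .
$$
For $R$ large enough, it follows that $L'F_R\ge1+|y|^3$ on $\{|y|\ge R\}$. Take $K=\lambda R^3$ and $B=F_R-\omega\cdot x+K|y|^3$. ∎

## 5. Proof of Theorem 3.1

We build a damping whose current follows the gradient of a given function $f$. The two parts of the theorem correspond to two choices of $f$.

**Step 1: normalisation.** Let $\tau=\inf\gamma$. Measure time in units of $1/\tau$ and length in units of $\sigma/(\sqrt2\,\tau^{3/2})$. This gives a system of the form (1.1) with $\sigma^2=2$ and $\inf\gamma=1$, and leaves (3.2) unchanged.

Put $\ell=\gamma^{-3/2}\le1$. Near $x$, the natural units of length and velocity are $\ell(x)$ and $\ell(x)^{1/3}$. By (3.2),
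$$
|\nabla\ell|\le2\eta,\qquad|\nabla V|\le2\eta\,\ell^{-1/3}. \tag{5.1}
$$
For any scalar damping $c\ge\gamma/2$ we have $L|y|^2\le2d-\gamma|y|^2+4\eta\gamma^{1/2}|y|\le C$. So $L|z|^2\le C(1+|z|^2)$, and there is no explosion.

**Step 2: the damping.** Let $f$ be smooth, with $|\nabla f|\le1$ and $\|\nabla^2f\|\le\eta$. Choose $\beta\in C_c^\infty((-1,1))$ with $\beta\ge0$ and $\sum_{j\in\mathbb Z}\beta(\cdot-j)=1$. With $n(x)=-\log_5\ell(x)$, define
$$
\Theta(x,x')=1+\varepsilon\sum_{j\in\mathbb Z}\beta\big(n(x')-j\big)\,g_{\nabla f(x')}(\delta5^jx),\qquad c(x)=\frac{\gamma(x)}{\Theta(x,x)} . \tag{5.2}
$$
For fixed $x'$, only the indices $j=\lfloor n(x')\rfloor$ and $j+1$ contribute. Thus
$$
\Theta(x,x')=\theta_{\alpha,\omega}\big(\delta'x/\ell(x')\big), \tag{5.3}
$$
where $\alpha=\beta(n(x')-j)$, $\omega=\nabla f(x')$ and $\delta'=\delta5^j\ell(x')\in(\delta/5,\delta]$. In particular, $c$ is smooth and $|c/\gamma-1|\le\varepsilon_0$.

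**Step 3: the test function.** Let $N\ge1$ and assume $N\eta\le\frac1{10}$. Until $N$ and $\eta$ are chosen in Step 4, constants do not depend on them.

The function $N\ell$ is $\frac15$-Lipschitz. So there are points $x_\nu$ and a smooth, locally finite partition of unity $\varphi_\nu\ge0$ such that
$$
\operatorname{supp}\varphi_\nu\subset\{|x-x_\nu|\le N\ell(x_\nu)\},\qquad\sum_\nu|\nabla\varphi_\nu|\le\frac C{N\ell}
$$
(Hörmander (1983), Theorem 1.4.10). Write $\ell_\nu$, $\gamma_\nu$, $\omega_\nu$ for the values of $\ell$, $\gamma$, $\nabla f$ at $x_\nu$. Put $c_\nu(x)=\gamma_\nu/\Theta(x,x_\nu)$. Since $\beta$ is Lipschitz and $g_\omega$ is bounded and affine in $\omega$, we have on $\operatorname{supp}\varphi_\nu$
$$
|\ell/\ell_\nu-1|\le2N\eta,\qquad|\nabla f-\omega_\nu|\le N\eta,\qquad|c-c_\nu|\le CN\eta\,\gamma_\nu . \tag{5.4}
$$

Let $L_\nu$ be the generator with damping $c_\nu$ and no force. By (5.3), in the variables $\tilde x=x/\ell_\nu$ and $\tilde y=y/\ell_\nu^{1/3}$ it equals $\gamma_\nu L^{\theta_{\alpha,\omega_\nu},\delta'}$. If $|\omega_\nu|\ge\frac12$, take the corresponding $B$ from Lemma 4.5 and set $B_\nu(x,y)=\ell_\nu B(\tilde x,\tilde y)$. Since $\omega_\nu\cdot x-K|y|^3=\ell_\nu(\omega_\nu\cdot\tilde x-K|\tilde y|^3)$, we get
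$$
L_\nu\big(\omega_\nu\cdot x-K|y|^3+B_\nu\big)\ge\kappa E_\nu,\qquad E_\nu:=\ell_\nu^{1/3}(1+|\tilde y|^3). \tag{5.5}
$$
If $|\omega_\nu|<\frac12$, set $B_\nu=0$.

In order to take exponentials later, we make the cubic term quadratic at infinity. Let $Q(s)=s^3$ on $[0,1]$ and $Q(s)=3s^2-3s+1$ on $[1,\infty)$. This function is $C^2$. For $r\ge2R$, put $q(y)=r^3Q(|y|/r)$ and
$$
F(x,y)=f(x)-Kq(y)+\sum_\nu\varphi_\nu(x)B_\nu(x,y).
$$
The last sum is bounded, and it vanishes for $|y|\ge r$.

**Step 4: a lower bound for $LF$.** For $|y|\ge r$ we have $y\cdot\nabla q\ge3r|y|^2$, $|\nabla q|\le6r|y|$ and $\Delta q\le6dr$. Since $\gamma\ge1$, it follows that
$$
LF\ge-|y|+Kr\big(\tfrac32\gamma|y|^2-12\gamma^{1/2}|y|-6d\big)\ge1+|y|^2,
$$
provided $r$ is large enough in terms of $K$ and $d$. Fix such an $r$.

Now let $|y|\le r$ and $|\nabla f(x)|\ge\frac34$. By (5.4), $|\omega_\nu|\ge\frac12$ whenever $x\in\operatorname{supp}\varphi_\nu$. For these $\nu$, $E_\nu$ is within a factor two of $E:=\ell^{1/3}+\gamma|y|^3$. As $L$ is of first order in $x$,
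$$
LF=\sum_\nu\varphi_\nu\,L\big(f-K|y|^3+B_\nu\big)+\sum_\nu(y\cdot\nabla\varphi_\nu)B_\nu .
$$
We have $|y||B_\nu|\le C\ell_\nu^{4/3}$, so the second sum is at most $CE/N$ in absolute value.

In the first sum, $L(f-K|y|^3+B_\nu)$ differs from the left side of (5.5) by
$$
y\cdot(\nabla f-\omega_\nu)-\big((c-c_\nu)y+\nabla V\big)\cdot\nabla_y\big(B_\nu-K|y|^3\big).
$$
By (5.1), (5.4) and Lemma 4.5,
$$
|(c-c_\nu)y+\nabla V|\le CN\eta\,\ell_\nu^{-1/3}(1+|\tilde y|),\qquad|\nabla_y(B_\nu-K|y|^3)|\le C\ell_\nu^{2/3}(1+|\tilde y|^2).
$$
Also $|y|\le E_\nu$. So the difference is at most $CN\eta E_\nu$ in absolute value, and
$$
LF\ge\Big(\frac\kappa2-CN\eta-\frac CN\Big)E .
$$
Choose $N$ large and then $\eta$ small, so that $LF\ge\kappa E/4$. Both choices depend only on $d$ and $\varepsilon_0$.

Let $\mathcal G=\{|\nabla f(x)|\ge\frac34\}\cup\{|y|\ge r\}$ and $E'=\ell^{1/3}+\min(|y|^2,|y|^3)$. We have proved that $LF\ge\kappa E'$ on $\mathcal G$, with a new $\kappa$. Moreover,
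$$
|\nabla_yF|^2\le C\big(\ell^{4/3}+\min(|y|^2,|y|^4)\big)\le CE' .
$$
Hence, for small $a>0$, the function $\Psi=e^{-aF}$ satisfies
$$
L\Psi=-a\Psi\big(LF-a|\nabla_yF|^2\big)\le-\tfrac{a\kappa}2\,\gamma^{-1/2}\,\Psi\qquad\text{on }\mathcal G. \tag{5.6}
$$

**Step 5: escape.** Take $f(x)=x_1$, and let $c^{\rm out}$ be given by (5.2). Then $\mathcal G=\mathbb R^{2d}$. By Proposition 2.3(b), almost surely $|Z_t|\to\infty$ and $F(Z_t)$ is bounded below. The second fact says that $Kq(Y_t)-X_t^1$ is bounded above. So $Z_t$ is bounded along any sequence of times on which $X_t$ is bounded. Therefore $|X_t|\to\infty$.

If $\gamma$ is bounded, (5.6) shows that $e^{\kappa't}\Psi(Z_t)$ is a positive supermartingale for some $\kappa'>0$. It is almost surely bounded, and $F\le x_1+C$. Thus $\liminf X^1_t/t\ge\kappa'/a$.

If $\gamma$ is constant, then $n=0$, and $c^{\rm out}(x)=1/(1+\varepsilon g_{e_1}(\delta x))$ is periodic.

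**Step 6: trapping.** Take $f(x)=-(\eta^{-2}+|x|^2)^{1/2}$, and let $c^{\rm in}$ be given by (5.2). The complement of $\mathcal G$ is now bounded, and $\Psi\ge C^{-1}e^{a(|x|+Kq(y))}$.

If $\gamma$ has polynomial growth, then $\gamma^{-1/2}\Psi\to\infty$ at infinity, so $L\Psi\le-1$ outside a compact set. If $\gamma$ is bounded, then $L\Psi\le-\kappa'\Psi$ outside a compact set. Proposition 2.3(a) completes the proof. ∎

## 6. Dimension one and velocity dependent damping

*Proof of Theorem 3.4.* (i) Let $G(x)=x/\langle x\rangle$ and, for $\epsilon>0$,
$$
F=G(x)y+\int_0^xG(s)c(s)\,ds+\epsilon H .
$$
The damping cancels exactly between the first two terms, so
$$
LF=G'y^2-GV'+\epsilon\big(\tfrac{\sigma^2}2-cy^2\big).
$$
At infinity, $G'\to0$ and $\liminf GV'=v(V)>0$. The integral in $F$ is nonnegative, and $V$ grows at least linearly. So Lemma 2.4 applies when $\epsilon\sigma^2<v(V)$.

(ii) The process $Y_t+\int_0^{X_t}c(s)ds$ equals its initial value plus $\sigma W_t$. Its laws are not tight, which excludes a stationary solution. ∎

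*Proof of Theorem 3.6.* We use the solution of an ergodic control problem: maximise the mean velocity against a constant force $v$, over dampings in $[c_-,c_+]$. Let $M=\int s\,\pi_v\big/\int\pi_v$, which has the sign of $v_*-v$. Define $u\in C^2$ by $u(0)=0$ and
$$
u'(s)=\frac2{\sigma^2\pi_v(s)}\int_s^\infty(t-M)\pi_v(t)\,dt=\frac2{\sigma^2\pi_v(s)}\int_{-\infty}^s(M-t)\pi_v(t)\,dt .
$$
The two formulas show that $u'>0$. By l'Hôpital's rule, $u'$ tends to $1/c_\mp$ at $\pm\infty$, so it is bounded. Differentiating gives
$$
\tfrac{\sigma^2}2u''(s)-\big(c_*(s)s+v\big)u'(s)+s=M, \tag{6.1}
$$
and hence $|u''(s)|\le C(1+|s|)$. Note also that $cs\ge c_*(s)s$ for all $s$ and all $c\in[c_-,c_+]$.

(i) Take $v_*<v<v(V)$, so that $M<0$. Let $G=x/\langle x\rangle$, $s=G\cdot y$ and $F=\langle x\rangle+u(s)+\epsilon H$. Then
$$
LF=s+\tfrac{\sigma^2}2|G|^2u''(s)+u'(s)\big(y\cdot\nabla G\,y-cs-G\cdot\nabla V\big)+\epsilon LH .
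$$
As $|x|\to\infty$, we have $|G|\to1$ and $\nabla G\to0$, and eventually $G\cdot\nabla V\ge v$. By (6.1),
$$
LF\le M+\epsilon\big(\tfrac{d\sigma^2}2-c_-|y|^2\big)+o(1)(1+|y|^2),
$$
uniformly in $y$. For bounded $x$, $LF\le C(1+|y|^2)$. So Lemma 2.4 applies when $\epsilon d\sigma^2<|M|$.

(ii) Now $M\ge0$. The function $r(x)=v-\partial_1V(x)$ takes values in $(0,2v)$. Let $S:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Set
$$
c(x,y)=c_-+(c_+-c_-)\,S\Big(\frac{2(c_+-c_-)y_1}{r(x)}\Big).
$$
Then $0\le(c-c_*(y_1))y_1\le r(x)/2$. There is no explosion, by (2.1). For $F=x_1+u(y_1)$, (6.1) gives
$$
LF=M+u'(y_1)\big(r(x)-(c-c_*(y_1))y_1\big),
$$
which is bounded and strictly positive. The martingale part of $F(Z_t)$ has a bounded integrand, so it is $o(t)$.

Suppose that $Z$ is stationary. By Birkhoff's theorem, $F(Z_t)/t$ has an almost surely positive limit. But stationarity also forces $F(Z_t)/t\to0$ in probability, a contradiction. ∎

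*Proof of Proposition 3.7.* Choose $v>0$ strictly below the liminf in the statement, and $\tau\in(0,1)$, such that $\tau v^2/b>d\sigma^2/2$. Put $A=2\tau v/b$, $G=Ax/\langle x\rangle^k$ and $F=H+G\cdot y$. The field $G$ is bounded, and $\nabla G\to0$ at infinity. For large $|x|$ we have $G\cdot\nabla V\ge Av$ and
$$
|G\cdot cy|\le A\sqrt{b\,y\cdot cy}\le\tau\,y\cdot cy+\frac{A^2b}{4\tau}.
$$
Consequently,
$$
LF=\frac{d\sigma^2}2-y\cdot cy-G\cdot cy-G\cdot\nabla V+y\cdot\nabla G\,y\le\frac{d\sigma^2}2-\frac{\tau v^2}b-\big((1-\tau)c_--o(1)\big)|y|^2 .
$$
For bounded $x$, $LF\le C(1+|y|^2)$. Lemma 2.4 applies. ∎

## 7. Examples

In this section $c=c(x)$ is scalar and $\inf c>0$.

### 7.1. Harmonic and Kramers oscillators

Take $V=|x|^2/2$ with $k=2$, or $V=|x|^4/4-|x|^2/2$ with $k=4$.

For $d=1$, every such damping gives an exponentially ergodic system, by Theorem 3.4. For $d\ge2$ this remains true if $\limsup c(x)/|x|^{2k-2}<2/(d\sigma^2)$, by Proposition 3.7. On the other hand, Theorem 3.1 and Remark 3.3 provide a damping comparable to $\langle x\rangle^{2k-2}$ that sends the particle to infinity. For $d\ge2$, the critical growth of the damping is therefore $|x|^2$ for the first oscillator and $|x|^6$ for the second.

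### 7.2. A free particle in the plane

Let $d=2$, $\sigma^2=2$ and $V=0$. Take $\varepsilon$ small, and then $\delta$ small, as in Section 4. The damping
$$
c(x)=\big(1+2\varepsilon\cos\delta x_1\cos\delta x_2+\varepsilon\sin2\delta x_1\big)^{-1}
$$
drives $X^1_t$ to $+\infty$ at a positive speed, and continues to do so against any sufficiently small bounded force $\nabla V$.

Now replace $\sin2\delta x_1$ by
$$
-\frac{x_1\sin2\delta x_1+x_2\sin2\delta x_2}{(\eta^{-2}+|x|^2)^{1/2}},
$$
with $\eta$ small. The free particle then has an invariant density and is exponentially ergodic.
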